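# A short stability proof for switched predictor feedback of linear systems with input delay and state/input quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Koudohode and Bekiaris-Liberis on global asymptotic stabilization of linear systems with input delay by switched predictor feedback. As in their work, the quantizers are locally Lipschitz and have a sufficiently small ratio of error to range. We take the quantization error as the unknown of a fixed-point equation. One variation-of-constants estimate shows that the equation has an invariant ball, and this yields existence of solutions, absence of saturation, and decay together. The controller and the constants are the original ones. The printed theorem needs two adjustments, and we show that neither can be omitted. The initial norm in the decay estimate must be bounded below by a threshold, and a rate parameter of the design must obey an upper bound that is implicit in the original proof. Lyapunov stability is proved separately, and the argument also covers input quantization.

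## 1. Introduction

A predictor feedback compensates an input delay by acting on the future state of the plant, which it computes from the present state and the inputs still in transit [2, 3]. When these quantities are measured through a quantizer, the prediction contains an error, and this error is under control only while the quantizer is not saturated. A stability proof must therefore bound the state and the error together.

For delay-free systems, Brockett and Liberzon [4] and Liberzon [5] solved this problem by zooming: the quantizer's range is enlarged until it contains the state and is then reduced step by step. Liberzon and Nešić [6] gave a trajectory-based analysis of such a scheme, and Bekiaris-Liberis [7] applied zooming to hyperbolic PDEs. Wakaiki [8] treated discrete-time and sampled-data infinite-dimensional systems with a known bound on the initial state, bounding the error by the zoom variable at each step. Koudohode and Bekiaris-Liberis [1] combined zooming with predictor feedback when both the plant state and the actuator state are quantized. Their proof is the only one we know of for this result. It uses an input-to-state stability estimate for the transport equation, two applications of a fading-memory lemma from [9], and a small-gain argument valid in an annulus. Trajectories that leave the annulus are discussed separately, and well-posedness is taken from a general theorem in [9].

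In this paper we prove the theorem of [1] using only variation of constants and the contraction principle. The proof in [1] compares the quantization error with the state, which creates a loop to be closed by a small-gain argument. We keep the absolute bound on the error instead. Every error signal obeying this bound produces a trajectory within the quantizer's range, and every such trajectory produces an error obeying the bound. The closed-loop solution is the fixed point of this correspondence, so it satisfies the required estimates by construction. The predictor identity and the backstepping variable come from [2, 3], the weighted norm from [10], and the zooming-out argument and the use of the dead zone for Lyapunov stability from [4, 5].

The theorem cannot be proved exactly as printed in [1], for two reasons. First, its estimate fails at time zero for small initial data. We prove it, with the same constant, exponent and rate, for initial norms at least a threshold $r_*$, which is the range where its derivation in [1] applies. Below $r_*$ we prove it with $r_*$ in place of the initial norm, and a second estimate supplies Lyapunov stability. Second, the design parameter $\delta$ cannot be arbitrary in the interval announced in [1]. We allow every value that the proof in [1] can provide.

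Section 2 describes the system and the controller. Section 3 contains the theorem and its proof, and Section 4 treats input quantization. Section 5 justifies the two adjustments by counterexamples, and Section 6 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|u\|_\infty=\sup_{[0,D]}|u|$, and $\|(X,u)\|=|X|+\|u\|_\infty$. The class $\mathcal C_{lpw}$ consists of left-continuous functions with finitely many discontinuities on each bounded interval, all of them jumps. Equation numbers cited from [1] are those of the arXiv version.

## 2. Problem Formulation and Control Design

### 2.1 Linear Systems With Input Delay

The plant has state $X\in\mathbb R^n$, scalar input $U$, and delay $D>0$:
$$
\dot X(t)=AX(t)+Bu(0,t),\qquad u_t=u_x \ \text{ on }[0,D],\qquad u(D,t)=U(t). \tag{1}
$$
For initial data $(X_0,u_0)$, the transport equation is solved along characteristics:
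$$
u(x,t)=g(t+x),\qquad g=u_0\ \text{ on }[0,D],\qquad g(t+D)=U(t)\ \text{ for }t>0 .
$$
A solution consists of a locally bounded measurable $g$ and a locally absolutely continuous $X$ with $\dot X=AX+Bg$ almost everywhere. The input up to time $t$ determines $g$, and hence $X$, up to time $t+D$.

Let $(A,B)$ be stabilizable, and fix $K$, $M_\sigma\ge1$ and $\sigma>0$ such that
$$
|e^{(A+BK)t}|\le M_\sigma e^{-\sigma t}\quad(t\ge0).
$$
We assume $A\neq0$ and $K\ne0$, since otherwise the formulas in the theorem of [1] are undefined.

Put $v=g-KX$, so that $\dot X=(A+BK)X+Bv$. The backstepping state of [3] is $w(x,t)=v(t+x)$. Variation of constants gives
$$
\begin{aligned}
X(t+x)&=e^{Ax}X(t)+\int_0^x e^{A(x-y)}Bg(t+y)\,dy\\
&=e^{(A+BK)x}X(t)+\int_0^x e^{(A+BK)(x-y)}Bv(t+y)\,dy .
\end{aligned}\tag{2}
$$
At $x=D$, the first line computes the nominal feedback $U_{\rm nom}(t)=KX(t+D)$ from the state at time $t$. Note that $v(t+D)=U(t)-U_{\rm nom}(t)$.

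We use the two norms
$$
S(t)=|X(t)|+\sup_{[t,t+D]}|g|=\|(X(t),u(t))\|,\qquad N(t)=|X(t)|+\sup_{[t,t+D]}|v|,
$$
and the constants
$$
M_1=1+|K|e^{|A|D}\max\{1,D|B|\},\qquad M_2^{-1}=1+|K|e^{|A+BK|D}\max\{1,D|B|\}.
$$
We have $|S(t)-N(t)|\le\sup_{[t,t+D]}|KX|$. The two lines of (2) bound this supremum by $(M_1-1)S(t)$ and by $(M_2^{-1}-1)N(t)$, respectively. Hence
$$
M_2S(t)\le N(t)\le M_1S(t). \tag{3}
$$

### 2.2 Properties of the Quantizer

Let $q_1:\mathbb R^n\to\mathbb R^n$ and $q_2:\mathbb R\to\mathbb R$ be locally Lipschitz. As in the predictor formula [1, (16)], $q_2$ acts on $u$ pointwise. For a zoom variable $\mu>0$, put $q_{i\mu}=\mu q_i(\cdot/\mu)$ and $q_\mu(X,u)=(q_{1\mu}(X),q_{2\mu}(u))$. There are constants $0<\Delta<M$ and $0<\hat M<M$ such that, for $z=(X,u)$:

- **P1.** $\|z\|\le M\mu$ implies $\|q_\mu(z)-z\|\le\Delta\mu$.
- **P2.** $\|z\|>M\mu$ implies $\|q_\mu(z)\|>(M-\Delta)\mu$.
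- **P3.** $\|z\|\le\hat M\mu$ implies $q_\mu(z)=0$.

These are the assumptions of [1], rescaled from $\mu=1$.

### 2.3 The Switched Predictor-Feedback Law

Put $b=M_\sigma|B|/\sigma$. The design has three parameters $\delta,\lambda,M_0$, of which we require only
$$
0<\delta\le\sigma,\qquad \lambda\ge b,\qquad M_0\ge\max\{M_\sigma,\,(1+b)e^{\delta D}\}. \tag{4}
$$
They determine
$$
M_3=|K|e^{|A|D}(1+D|B|),\qquad \overline M=\frac{M_2}{M_1(1+M_0)},\qquad \overline M_1=1+D|B|,
$$
$$
\Omega=\frac{(1+\lambda)(1+M_0)^2\Delta M_3}{M_2M},\qquad T=\frac1\delta\ln\frac{1+M_0}{\Omega}. \tag{5}
$$
The control is $U(t)=0$ for $t\le t_0$, and for $t>t_0$ it is
$$
U(t)=Ke^{AD}q_{1\mu(t)}(X(t))+K\int_0^De^{A(D-y)}Bq_{2\mu(t)}(u(y,t))\,dy. \tag{6}
$$
For arbitrary fixed $\tau,\mu_0>0$, and integers $i,j\ge1$, the zoom variable is
$$
\mu(t)=\begin{cases}
\overline M_1\mu_0e^{2|A|j\tau}, & t\le t_0,\ \ (j-1)\tau\le t\le j\tau,\\
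\Omega^{i-1}\mu(t_0), & t_0+(i-1)T<t\le t_0+iT .
\end{cases}\tag{7}
$$
Either value may be used where the first line gives two. The time $t_0$ is the first time at which
$$
\|q_{\mu(t)}(X(t),u(t))\|\le(M\overline M-\Delta)\mu(t). \tag{8}
$$

The parameters chosen in [1] satisfy (4). There, $1+\lambda>e^D(1+b)$ by [1, (25)], and $M_0\ge e^D+\max\{M_\sigma,be^D\}$ by [1, (26)]. The rate $\delta$ is announced as a number in $(0,\min\{\sigma,\nu\})$, for an auxiliary constant $\nu$, and is then fixed inside the proof. It is at most a rate $\delta_2$ for which the transport estimate [1, (57)] holds. With zero boundary input, that estimate reads
$$
e^{\delta_2(t-t_0)}\|w(t)\|_\infty\le e^D\|w(t_0)\|_\infty .
$$
Taking $w(t_0)\equiv1$ and $t=t_0+D$ forces $\delta\le\delta_2\le1$, and (4) follows.

## 3. Stability of the Switched Controller Under State Quantization

Throughout, we write
$$
r=|X_0|+\|u_0\|_\infty,\qquad r_*=\mu_0(M\overline M-2\Delta),\qquad a=-\frac{\ln\Omega}{T},\qquad p=2+\frac a{|A|}.
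$$

**Theorem 1.** *Consider the closed-loop system (1), (6)–(8) under the assumptions of Section 2, including (4). Suppose that*
$$
\frac\Delta M<\frac{M_2}{(1+M_0)\max\{M_3(1+\lambda)(1+M_0),\,2M_1\}}. \tag{9}
$$
*Then for every $X_0\in\mathbb R^n$ and $u_0\in\mathcal C_{lpw}$ there is a unique solution on $[0,\infty)$. Its component $X$ is locally absolutely continuous, and $u(\cdot,t)$ and $u(x,\cdot)$ belong to $\mathcal C_{lpw}$ for all $t$ and $x$. For all $t\ge0$,*
$$
|X(t)|+\|u(t)\|_\infty\le\gamma\,\max\{r,r_*\}^{p}\,e^{-at}, \tag{10}
$$
$$
|X(t)|+\|u(t)\|_\infty\le\frac{M\overline M_1}{\hat M}\,r\,e^{|A|t}, \tag{11}
$$
*where*
$$
\gamma=\frac{\overline M_1}{M_2}\max\Big\{\frac{M_2M}{\Omega}e^{2|A|\tau}\mu_0,\,M_1\Big\}\max\Big\{\frac1{r_*},1\Big\}\,r_*^{\,1-p}. \tag{12}
$$
*In particular, the origin is globally asymptotically stable.*

Condition (9) says exactly that $\Omega<1$ and $r_*>0$. For $r\ge r_*$, estimate (10) is the estimate [1, (29)] with the same $\gamma$.

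The proof uses two lemmas. Lemma 1 covers the open-loop phase. Lemma 2 constructs and bounds the solution on one interval of constant $\mu$.

**Lemma 1.** *Let $\rho=\max\{1,r/r_*\}$. The switching time satisfies*
$$
e^{|A|t_0}\le\rho,\qquad S(t_0)\le M\overline M\mu(t_0). \tag{13}
$$

*Proof.* With $U=0$, the function $g$ vanishes after time $D$. Variation of constants and the first line of (7) give
$$
S(t)\le\overline M_1re^{|A|t},\qquad \overline M_1\mu_0e^{2|A|t}\le\mu(t)\le\overline M_1\mu_0e^{2|A|(t+\tau)}. \tag{14}
$$
When $e^{|A|t}=\rho$, these bounds give $S(t)\le(M\overline M-2\Delta)\mu(t)$, so (8) holds by P1. This proves the first inequality.

Whenever (8) holds, P2 and $\overline M\le1$ give $S(t)\le M\mu(t)$. Then P1 applies and gives $S(t)\le M\overline M\mu(t)$. ∎

*Remark.* Since $\mu$ and $S$ can jump, (8) may have no first time, a case not discussed in [1]. In that case let $t_0$ be the infimum of the times at which (8) holds. When starting the second phase, read $\mu(t_0)$ and $g(t_0)$ as their open-loop right limits. Then $S(t_0)$ also becomes its right limit, so (13) and (14) persist. Changing the single value $g(t_0)$ has no effect on the state at later times.

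**Lemma 2.** *Let $R=M_2M/(1+M_0)$ and fix $\mu>0$. Suppose that a solution is given up to time $s$ and that $N(s)\le R\mu$. Then the law (6), with this constant $\mu$, extends the solution to $I=(s,s+T]$, uniquely on every initial subinterval of $I$. The input is continuous on $I$ with a finite limit at $s$, and*
$$
S(t)\le M\mu\quad(t\in I),\qquad N(s+T)\le R\,\Omega\mu. \tag{15}
$$

*Proof.* We parametrize the continuations by the error $d(t)=v(t+D)$, $t\in I$. A bounded measurable $d$ determines $v$, then $X$ through $\dot X=(A+BK)X+Bv$, and then $g=v+KX$, all up to time $s+T+D$. The corresponding input is $U(t)=KX(t+D)+d(t)$, and every bounded measurable input arises in this way.

Let $E_i(z)=q_{i\mu}(z)-z$. By (2), the law (6) is equivalent to $d=\Phi d$, where
$$
(\Phi d)(t)=Ke^{AD}E_1(X(t))+\int_t^{t+D}Ke^{A(t+D-\theta)}B\,E_2(g(\theta))\,d\theta .
$$
The right side is continuous on $[s,s+T]$, which gives the stated regularity for any fixed point. Let $\mathcal B$ be the set of measurable $d$ with $\sup_I|d|\le\eta:=M_3\Delta\mu$.

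*The set $\mathcal B$ is invariant.* Let $d\in\mathcal B$, $t\in I$, and $W=\sup_{[s,s+D]}|v|$. We have $|v|\le W$ on $[s,s+D]$ and $|v|\le\eta$ afterwards. Therefore
$$
\begin{aligned}
\sup_{[t,t+D]}|v|&\le We^{-\delta(t-s-D)}+\eta,\\
|X(t)|&\le M_\sigma e^{-\sigma(t-s)}|X(s)|+b\big(We^{-\delta(t-s-D)}+\eta\big).
\end{aligned}
$$
The second line is variation of constants together with
$$
\sigma\int_s^{\min\{t,s+D\}}e^{-\sigma(t-\theta)}d\theta\le\min\{1,e^{-\sigma(t-s-D)}\}\le e^{-\delta(t-s-D)}.
$$
Adding the two lines and using (4), we obtain
$$
N(t)\le M_0e^{-\delta(t-s)}N(s)+(1+\lambda)\eta .
$$
By (5), $(1+\lambda)\eta=R\mu e^{-\delta T}\le R\mu e^{-\delta(t-s)}$. Hence
$$
N(t)\le(1+M_0)R\mu\,e^{-\delta(t-s)}=M_2M\mu\,e^{-\delta(t-s)}. \tag{16}
$$
In view of (3) and $e^{-\delta T}=\Omega/(1+M_0)$, this proves (15) for every $d\in\mathcal B$. In particular P1 applies, and it gives $|\Phi d|\le M_3\Delta\mu=\eta$.

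*The map $\Phi$ is a contraction.* Let $d,\tilde d$ range over a bounded set, and put $J(t)=\int_s^t|d-\tilde d|$. The corresponding $v,\tilde v$ agree up to time $s+D$, so $\int_s^{t+D}|v-\tilde v|=J(t)$. Thus
$$
\sup_{[s,t+D]}|X-\tilde X|\le M_\sigma|B|J(t),\qquad \int_t^{t+D}|g-\tilde g|\le(1+D|K|M_\sigma|B|)J(t). \tag{17}
$$
All these trajectories are uniformly bounded, and $E_1,E_2$ are locally Lipschitz. So there is $L>0$ with $|\Phi d-\Phi\tilde d|(t)\le LJ(t)$. Consequently $\Phi$ has Lipschitz constant at most $1/2$ in the norm $\sup_Ie^{-2Lt}|d(t)|$.

The set $\mathcal B$ is complete in this norm, so it contains a fixed point. The same contraction estimate shows that any two bounded fixed points on an initial subinterval of $I$ coincide. ∎

*Proof of Theorem 1.* By (13) and (3), $N(t_0)\le M_1M\overline M\mu(t_0)=R\mu(t_0)$. The last inequality in (15) is the hypothesis of Lemma 2 for the next interval of (7), so the lemma applies on all these intervals in turn. We obtain a unique global solution with $g\in\mathcal C_{lpw}$, which gives the stated regularity, and
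$$
S(t)\le M\mu(t)\qquad(t>t_0). \tag{18}
$$

To prove (10), put $\Gamma=M\overline M_1\mu_0e^{2|A|\tau}/\Omega$. For $t>t_0$, (7) gives $\mu(t)\le\Omega^{-1}\mu(t_0)e^{-a(t-t_0)}$. Then (18), (14) and (13) yield
$$
S(t)e^{at}\le\Gamma e^{(2|A|+a)t_0}\le\Gamma\rho^p .
$$
For $t\le t_0$, we use (14), (13), $r\le r_*\rho$ and $r_*\le M\mu_0$ to get
$$
S(t)e^{at}\le\overline M_1r\,e^{(|A|+a)t_0}\le\overline M_1r_*\rho^p\le\Gamma\rho^p .
$$
Since $\gamma\ge\Gamma r_*^{-p}$ by (12), estimate (10) follows.

For $t\le t_0$, estimate (11) follows from (14). Let $t>t_0$. If $\hat M\mu(t)<\overline M_1re^{|A|t}$, then (11) follows from (18). Otherwise, since $\mu$ is nonincreasing after $t_0$, (14) shows that the open-loop trajectory satisfies $S\le\hat M\mu$ throughout $(t_0,t]$. By P3 it solves the closed-loop system there. By uniqueness it is the solution, and (14) again gives (11).

Finally, let $\kappa=a/(2a+2|A|)$. Multiplying (11) raised to the power $\kappa$ by (10) raised to the power $1-\kappa$ gives
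$$
S(t)\le\Big(\frac{M\overline M_1}{\hat M}\,r\Big)^{\kappa}\big(\gamma\max\{r,r_*\}^p\big)^{1-\kappa}e^{-at/2}.
$$
The coefficient of $e^{-at/2}$ is continuous and increasing in $r$ and vanishes at $r=0$. This proves global asymptotic stability. ∎

## 4. Extension to Input Quantization

Suppose now that the state is measured exactly and the input is quantized. Let $\bar q:\mathbb R\to\mathbb R$ be locally Lipschitz, with $|\bar q(z)-z|\le\Delta$ for $|z|\le M$ and $\bar q(z)=0$ for $|z|\le\hat M$. Following [1], replace (6) and (8) by
$$
U(t)=\mu(t)\,\bar q\Big(\frac{U_{\rm nom}(t)}{\mu(t)}\Big),\qquad\text{and}\qquad S(t)\le\frac{M\overline M}{M_3}\mu(t), \tag{19}
$$
respectively.

**Theorem 2.** *Consider the closed-loop system (1), (7), (19) under the assumptions of Section 2.1 and (4), and suppose that $\Omega<1$. Then the conclusions of Theorem 1 hold with $r_*=\mu_0M\overline M/M_3$ and with $M/M_3$ in place of $M$ in (12).*

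*Proof.* Divide $M$, $\hat M$ and $\Delta$ by $M_3$, and call the results $M'$, $\hat M'$ and $\Delta'$. This leaves $\Omega$, $T$ and $M/\hat M$ unchanged. Lemma 1 holds with $M'$ and the new $r_*$, directly from (14) and (19).

In Lemma 2, the map becomes
$$
(\Phi d)(t)=\mu\,\bar q\big(KX(t+D)/\mu\big)-KX(t+D).
$$
It is continuous in $t$, and the contraction estimate follows from the first inequality in (17). By (2), $|KX(t+D)|\le M_3S(t)$. Hence $S(t)\le M'\mu$ implies $|\Phi d(t)|\le M_3\Delta'\mu$, and $S(t)\le\hat M'\mu$ implies that the feedback vanishes. No other property of the quantizer enters Lemma 2 or the proof of Theorem 1, so both apply with the primed constants. ∎

## 5. Counterexamples to the Unadjusted Statement

**The threshold.** The estimate printed in [1] is (10) with $r$ in place of $\max\{r,r_*\}$. At $t=0$ it asserts $r\le\gamma r^p$ with $p>2$, which is false for all sufficiently small $r>0$. The cause is that the bound [1, (31)] on $t_0$ is negative when $r<r_*$.

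If $A$ is not Hurwitz, no estimate $S(t)\le\beta(r)e^{-at}$ with $\beta(r)\to0$ as $r\to0$ can hold either. Indeed, for small $r$ we have $t_0=0$ and $\mu(t)\ge\mu(0)e^{-at}$. Such an estimate would then give $S\le\hat M\mu$ at all times, so $U\equiv0$ by P3. Taking $u_0=0$, we would get $e^{At}X_0\to0$ for all small $X_0$, a contradiction.

**The bound on $\delta$.** If $\delta$ is allowed to be any number in $(0,\min\{\sigma,\nu\})$, with $M_0$ given by [1, (26)], then the estimate fails even at $r=r_*$. Take $n=1$, a large number $k$, and
$$
D=B=M=\mu_0=1,\quad A=-k,\quad K=-e^{-3k},\quad \Delta=\tfrac1{100},\quad \tau=\tfrac1k,
$$
$$
\sigma=\nu=k,\quad M_\sigma=2,\quad 1+\lambda=e^{2k},\quad \delta=\tfrac k2,
$$
with $\varepsilon=1$ in [1, (26), (27)].

As $k\to\infty$, the quantities $\phi,\varphi_1$ of [1, (27)] tend to $0$, so $M_0\to e+2$. Also $M_1,M_2\to1$ and $(1+\lambda)M_3=2$. Therefore
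$$
\Omega\to\frac{(e+3)^2}{50}\in(0,1),\qquad r_*\to\frac1{e+3}-\frac1{50}>0 .
$$
Thus (9) and the small-gain condition [1, (25)] hold for large $k$. Moreover $a\to\infty$, while $\gamma r_*^p$ stays bounded.

For $X_0=0$ and $u_0\equiv r_*$, every input gives $\|u(1/2)\|_\infty\ge r_*$. But the claimed bound $\gamma r_*^pe^{-a/2}$ tends to zero. The last condition in (4) excludes this example.

## 6. Conclusions and Future Work

For locally Lipschitz quantizers and parameters satisfying (4) and (9), well-posedness and stability of the switched predictor feedback of [1] follow from the linear estimate (16) and a contraction for the quantization error. The conditions (4) include the parameter choices of the original proof and also allow $\lambda=b$ and $\delta=\sigma$, with $M_0$ chosen accordingly. Estimate (16) uses no regularity of the quantizer, but the contraction step does. An existence theory for discontinuous quantizers of the actuator state is left for future work.
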